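# Limits to smoothing the hazard rate under double truncation: sharp worst-case rates and an integral test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A doubly truncated lifetime is sampled with a probability $G(t)$ that depends on its value $t$. The available error formula for kernel hazard estimators is controlled by an integral of $1/G$, and it is the same whether $G$ is known or estimated. We determine how far this holds in the minimax sense. The log-density is assumed to lie in a known Hölder ball of order $\beta>0$ on $[0,1]$, and the error is measured on $[0,b]$, $b<1$. For every prescribed positive lower bound (at most $1/6$) on the quantiles of $G$, we find the minimax mean integrated squared error up to constants. One estimator attains it in all cases, with no knowledge of the truncation distribution. For $\beta=2$ and $\int_0^1 1/G\le M$, with $M$ large enough, the rate $n^{-4/5}$ available for known $G$ falls to $n^{-2/3}$ under interval sampling with a fixed width, and to $n^{-1/2}$ under general double truncation. In the latter class the rate is $(\log n)^{-2}$ at $\beta=1/2$, and uniform consistency is impossible for $\beta<1/2$. For $\beta<1$, an integral test on the quantile bound decides both identifiability and uniform consistency.

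## 1 Introduction

Many disease registries record only the cases diagnosed between two calendar dates. The EPIHeart cohort analysed by Moreira, de Uña-Álvarez, Santos and Barros (2021) is an example: it contains 939 patients with acute coronary syndrome, recruited over 1.42 years. Under such interval sampling, an age at diagnosis is seen only if it falls in a window fixed by the date of birth. This is a case of double truncation, and the chance $G(t)$ that the window contains $t$ is usually unknown.

The standard correction is the nonparametric maximum likelihood estimator (NPMLE) of Efron and Petrosian (1999). It is $\sqrt n$-consistent under regularity conditions (de Uña-Álvarez and Van Keilegom, 2021). However, it exists and is unique only if the windows connect the observations (Vardi, 1985; Xiao and Hudgens, 2019). In EPIHeart, 22 patients had to be removed before it could be used.

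Moreira et al. (2021) estimate the hazard rate by smoothing either the NPMLE or a semiparametric estimator based on a model for the windows. They follow the work on densities of Moreira and de Uña-Álvarez (2012). Their bias and variance formulas are proved for a version that uses the true $G$, and are transferred to the feasible estimators on the grounds that $G$ can be estimated at rate $\sqrt n$. Away from the right end of the support, this gives a mean integrated squared error (MISE) of order $n^{-4/5}$, with a variance constant bounded in terms of $\int 1/G$. Integrability of $1/G$ is a classical condition for one-sided truncation (Woodroofe, 1985).

Minimax theory for a known biasing function is well developed; see Efromovich (2004). For unknown double truncation, the closest work is that of Bamio and de Uña-Álvarez (2026). They observe that a smoothing spline can exist when the NPMLE does not, and they note that primitive conditions for its convergence are missing. We know of no published minimax bounds for the hazard rate in this setting.

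In this paper we find what a condition on the size of $G$ guarantees. We assume that the lifetime has a Hölder log-density on a compact interval. Under a sufficiently large bound on $\int 1/G$, and with two derivatives, no estimator has worst-case MISE of order $n^{-4/5}$. The exact order is $n^{-2/3}$ for interval sampling with a fixed width, and $n^{-1/2}$ for general windows. These rates follow from a formula that covers every Hölder order and every positive lower bound, capped at a constant, on the quantiles of $G$. The results concern uniform performance, so they do not contradict asymptotics at a fixed regular truncation distribution. We also give a fixed one-parameter truncation model in which the rate $n^{-4/5}$ is unattainable.

The lower bounds use Le Cam's two-point method (Tsybakov, 2009), with windows arranged along a Cantor set when the smoothness is below one. The upper bounds rest on a covering lemma in the spirit of the indicatrix theorem of Banach (1925). Our estimator joins adjacent pieces of the log-density using binned counts, much as McCrary (2008) estimates a density jump. The exponent for interval sampling has the form known for regression at a zero of the design density (Gaïffas, 2005). Here the loss also affects points where $G$ is large.

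Section 2 gives the notation and the estimator, and Section 3 states the main results. Section 4 treats the one-parameter model, and Section 5 concludes. All proofs are in the Appendix.

## 2 Notation and estimators

The lifetime $X^*$ has density $f$ on $[0,1]$, distribution function $F$ and hazard rate $\lambda=f/(1-F)$. The pair $(U^*,V^*)$, with $U^*\le V^*$, is independent of $X^*$ and has distribution $T$. We call $[U^*,V^*]$ the *window*. We observe $n\ge2$ independent triplets $(U_i,X_i,V_i)$ from the law $P_{f,T}$ of $(U^*,X^*,V^*)$ given $U^*\le X^*\le V^*$. Interval sampling is the case $V^*=U^*+\tau$. Put

$$\Gamma(I)=P(I\subset[U^*,V^*]),\qquad G(t)=\Gamma(\{t\}),\qquad \alpha=\int_0^1 fG .$$

### 2.1 Classes of distributions

Fix $\beta>0$, $L>0$ and $b\in(0,1)$, and write

$$k=\lceil\beta\rceil-1,\qquad d=\max(0,\,1/\beta-1).$$

Let $\|a\|_\beta$ be the maximum of the sup norms of $a,\dots,a^{(k)}$ and the $(\beta-k)$-Hölder seminorm of $a^{(k)}$. Throughout, $f$ belongs to the class $\mathcal F$ of densities with $\|\log f\|_\beta\le L$.

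A *profile* is a nondecreasing function $g:(0,1]\to(0,1/6]$. With $|\cdot|$ denoting Lebesgue measure on $[0,1]$, define

$$\mathcal T(g)=\{T:\ |\{G<g(s)\}|\le s\text{ for all }s\in(0,1]\},\qquad \mathcal T_M=\Big\{T:\int_0^1\frac{dt}{G(t)}\le M\Big\}.$$

Thus $T\in\mathcal T(g)$ means that $g$ lies below the quantile function $G^\uparrow(s)=\sup\{\varepsilon:|\{G<\varepsilon\}|\le s\}$. Every $T$ with $G>0$ almost everywhere belongs to some $\mathcal T(g)$. A superscript $\tau$ restricts a class to interval sampling with width $\tau$.

The minimax MISE over a class $\mathcal T$ is

$$\mathcal R_n(\mathcal T)=\inf_{\tilde\lambda}\ \sup_{f\in\mathcal F,\ T\in\mathcal T}E\int_0^b(\tilde\lambda-\lambda)^2 .$$

We need $b<1$ because $\lambda$ is not square integrable near $1$. On $[0,b]$, the variance term of Moreira et al. (2021) is proportional to $\alpha\int_0^b\lambda/\{G(1-F)\}$, which is uniformly bounded on $\mathcal F\times\mathcal T_M$.

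Constants $c$ and $C$, and those implicit in $\asymp$, depend only on $\beta,L,b$, and on $\tau,M,\kappa$ where these appear. They never depend on $n$ or $g$.

### 2.2 The bridged estimator

Among the subjects whose windows contain a whole interval, the lifetimes falling in that interval have no sampling bias. They determine $\log f$ there up to an additive constant. We use smoothness to join such pieces.

Divide $[0,1]$ into $m$ equal bins $B_1,\dots,B_m$. A *scheme* is such a division together with a grouping of consecutive bins into $K$ *cells*, subject to

$$h:=K^{1+d}/m<1/(k+1).$$

The number $h$ acts as a bandwidth. Put $\nu=Kh^{-2\beta}$. Since $\beta(1+d)\ge1$, every scheme satisfies

$$\nu\ge1,\qquad (k+1)K<m\le\nu^{1+d}. \tag{1}$$

A cell is *long* if it has at least two bins. An index $j\in\{1,\dots,m-1\}$ is a *link* if $B_j$ and $B_{j+1}$ lie in the same cell, and a *cut* otherwise. There are $K-1$ cuts.

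Take two disjoint subsamples of size $n'=\lfloor n/2\rfloor$. For a bin $B_j$ in a long cell $Q$, count the observations with $X_i\in B_j$ and $Q\subset[U_i,V_i]$. Call the count $N_j'$ in the first subsample and $N_j$ in the second. Both are binomial with mean

$$\mu_j=n'\,\Gamma(Q)\,p_j/\alpha,\qquad p_j=\int_{B_j}f. \tag{2}$$

The *bridged estimator* $\hat\lambda$ is computed as follows.

1. Call a scheme *admissible* if $N_j'\ge\nu$ for all bins in long cells. By (1) there are finitely many admissible schemes. Select one with the smallest $h$. If there is none, return $\hat\lambda(x)=1/(1-x)$.
2. At each link put $\hat D_j=\log\{(N_{j+1}+1)/(N_j+1)\}$.
3. At each cut $i$ put $\hat D_i=0$ if $\beta\le1$. If $\beta>1$, take the leftmost block of $w=(k+1)K$ consecutive indices containing $i$. Fit a polynomial of degree at most $k-1$ to the $\hat D_j$ at its links by least squares, and let $\hat D_i$ be the fitted value at $i$.
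4. Clip $\hat A_l=\sum_{j<l}\hat D_j$ to $[-2L,2L]$. Let $\hat p_1,\dots,\hat p_m$ be the exponentials of the clipped values, normalised to sum to one.
5. On $B_j$, let $\hat f$ be the polynomial of degree at most $k$ that has integrals $\hat p_l$ over the leftmost $k+1$ consecutive bins including $B_j$. Clip $\hat f$ to $[e^{-L},e^L]$ and return $\hat\lambda(x)=\hat f(x)/\int_x^1\hat f$.

The estimator depends only on $\beta$ and $L$, and it is defined for every sample. For $\beta=2$, Step 3 simply averages nearby increments.

## 3 Minimax risk: main properties

Given a profile $g$, call $H\in(0,1]$ *feasible* if some integer $R\ge0$ satisfies

$$\sum_{r=0}^R2^r\,g(H2^{-rd})\le\frac16 \tag{3}$$

and

$$nH^{2\beta+1}\,2^{-R(2+d)}\,g(H2^{-Rd})\le1. \tag{4}$$

Let $H_n(g)$ be the supremum of the feasible values. Taking $R=0$ shows that $H_n(g)\ge n^{-1/(2\beta+1)}$.

These conditions describe how a change in $f$ can be hidden. Over a stretch of length $H$, the log-density can climb by about $H^\beta$. The climb can be confined to $2^R$ short windows of total length $H2^{-Rd}$, and reweighting the windows cancels everything except the variation inside each of them. Condition (3) says that there is enough probability for the windows required. Condition (4) says that the remaining variation is too small to detect.

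**Theorem 1.** *For every $\beta>0$, every profile $g$ and every $n\ge2$,*

$$\mathcal R_n(\mathcal T(g))\asymp H_n(g)^{2\beta},$$

*and the bridged estimator attains this order. If $\beta\ge1$, then*

$$H_n(g)\asymp\sup\{H\le1:\ nH^{2\beta+1}g(H)^3\le1\}. \tag{5}$$

For example, if $\beta\ge1$ and one assumes only that $G\ge\varepsilon$, where $\varepsilon\le1/6$, the effective sample size is $n\varepsilon^3$. Windows of a fixed width reduce the cube to a first power.

**Theorem 2.** *Fix $\tau>0$, and put $q=\lceil1/\tau\rceil$ and $H_n^0(g)=\sup\{H\le1: nH^{2\beta+1}g(H)\le1\}$. For every $\beta>0$ and every profile $g$, the bridged estimator has MISE at most $CH_n^0(g)^{2\beta}$ on $\mathcal F\times\mathcal T^\tau(g)$. If $g\le1/(6q)$, then*

$$\mathcal R_n(\mathcal T^\tau(g))\asymp H_n^0(g)^{2\beta}.$$

A cap on $g$ of order $\tau$ is natural, since $\int_0^1G\le\tau$ under interval sampling. The proofs show that both theorems also hold for the mean squared error at each $x\in[0,b]$.

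If $\beta\ge1$, or under interval sampling, the risk tends to zero for every profile. In the remaining case there is an exact criterion.

**Theorem 3.** *Let $\beta<1$ and let $g$ be a profile. The following are equivalent.*

- *(a)* $\displaystyle\int_0^1g(s)\,s^{-1/(1-\beta)}\,ds=\infty$.
- *(b)* $\mathcal R_n(\mathcal T(g))\to0$.
- *(c) Within $\mathcal F\times\mathcal T(g)$, the law $P_{f,T}$ determines $\lambda$ on $[0,b]$.*

We now turn to the class on which the kernel variance formula is uniformly bounded.

**Theorem 4.** *(i) If $T\in\mathcal T_M$ is known, some estimator has MISE at most $Cn^{-2\beta/(2\beta+1)}$ on $\mathcal F$.*

*(ii) If $M\ge12\lceil1/\tau\rceil$, then $\mathcal R_n(\mathcal T_M^\tau)\asymp n^{-\beta/(\beta+1)}$.*

*(iii) If $M\ge12$, then*

$$\mathcal R_n(\mathcal T_M)\asymp\begin{cases}n^{-\beta/(\beta+2)},&\beta\ge1,\\ n^{-(2\beta-1)/(2\beta+1)},&1/2<\beta<1,\\ (\log n)^{-2},&\beta=1/2,\\ 1,&\beta<1/2.\end{cases}$$

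*The bridged estimator attains the orders in (ii) and (iii).*

For $\beta=2$ the three rates are $n^{-4/5}$, $n^{-2/3}$ and $n^{-1/2}$.

**Remark 1.** The lower bounds in Theorems 1, 2 and 4 persist if $U^*$ and $V^*$ must each have a density and $G$ must be continuous and positive on $[0,1]$. For $\beta\ge1$, one may also require $f$ and $G$ to be infinitely differentiable. The two hypotheses in the proof, which depend on $n$, then satisfy the positivity and smoothness assumptions of Moreira et al. (2021).

## 4 Illustration: a one-parameter truncation model

A correct parametric model for $T$ need not remove the loss, even when the model does not change with $n$. Fix $\kappa\in(0,1)$ and put $t_0=(1+2b)/3$. Consider interval sampling with $\tau=1$ and two birth cohorts. With probability $\theta$, let $U^*=t_0-1$. Otherwise let $U^*=t_0+Z$, where $Z\sim\mathrm{Beta}(\kappa,1)$. Call this distribution $T_\theta$. Then

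$$G_\theta(t)=\theta\quad(0\le t\le t_0),\qquad G_\theta(t)=(1-\theta)(t-t_0)^\kappa\quad(t_0<t\le1).$$

The sampling probability is positive on the whole support and constant on $[0,b]$, and its reciprocal is integrable.

**Proposition 1.** *For every $\beta>0$,*

$$\mathcal R_n(\{T_\theta:1/3\le\theta\le2/3\})\asymp n^{-2\beta/(2\beta+1+\kappa)},$$

*and the bridged estimator attains this order.*

If $\theta$ is known, Theorem 4(i) gives the faster rate $n^{-2\beta/(2\beta+1)}$. So one unknown parameter changes the exponent.

Neither estimator of Moreira et al. (2021) is well defined here. No window crosses $t_0$, so there is no unique NPMLE once both cohorts are observed. The law of $U_i$ given $X_i$ is free of $\theta$, so the conditional likelihood defining the semiparametric estimator is constant.

## 5 Conclusions

For Hölder log-densities on a compact interval, a bound on $\int1/G$ secures the complete-data rate when $G$ is known, but in general not when it is unknown. The size of the loss depends on whether the windows can be arbitrarily short. On the other hand, a parametric truncation model is not the only remedy when the NPMLE fails. Smoothness alone gives uniform consistency over every profile class if $\beta\ge1$, and exactly under the integral condition of Theorem 3 if $\beta<1$.

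Our bounds are sharp up to constants, which we have not optimised. We have not studied the numerical performance of the estimator, adaptation to unknown $\beta$, or densities that vanish on the support.

## Appendix

### A covering lemma

Given $\varepsilon>0$, call an open interval $I$ *covered* if $\Gamma(I)\ge\varepsilon$, and *thin* if $G<4\varepsilon$ on $I$. Let $J(\varepsilon)$ be the least number of open intervals, each covered or thin, into which finitely many points can divide $[0,1]$.

**Lemma 1.** *For every $T$ there is a function $\bar J\ge J$ with $\int_0^1\bar J(\varepsilon)\,d\varepsilon\le9$. Under interval sampling, $J(\varepsilon)\le3\lceil1/\tau\rceil$.*

*Proof.* Let $\pi$ be the sum of the laws of $U^*$ and $V^*$. Define

$$\sigma_\varepsilon(dt)=1\{G(t)\ge\varepsilon\}\,G(t)^{-1}\pi(dt),\qquad \bar J(\varepsilon)=1+4\sigma_\varepsilon([0,1]).$$

By Fubini's theorem, $\int_0^1\bar J\le1+4\pi([0,1])\le9$. Divide $[0,1]$ at the points where $\sigma_\varepsilon([0,t])$ first reaches $1/4,2/4,\dots$. This gives at most $\bar J(\varepsilon)$ open intervals $I$, each with $\sigma_\varepsilon(I)\le1/4$.

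Suppose that such an $I$ is not thin, so that $\bar G=\sup_IG\ge4\varepsilon$. Fix $t\in I$. A window that contains $t$ but not $I$ has an endpoint in $I$. The windows with an endpoint in $I\cap\{G\ge\varepsilon\}$ have probability at most $\bar G\sigma_\varepsilon(I)\le\bar G/4$.

Next, $P(U^*\le t\le V^*,\,G(U^*)<\varepsilon)\le\varepsilon$. To see this, let $S=\{z\le t:G(z)<\varepsilon\}$, and choose a nondecreasing sequence $z_i\in S$ such that every point of $S$ is at most some $z_i$. The event lies in the increasing union of the events $\{U^*\le z_i,\,V^*\ge t\}$, each of probability at most $G(z_i)<\varepsilon$. The same bound holds for right endpoints. Therefore

$$\Gamma(I)\ge G(t)-\bar G/4-2\varepsilon.$$

Taking the supremum over $t\in I$ gives $\Gamma(I)\ge3\bar G/4-2\varepsilon\ge\varepsilon$, so $I$ is covered.

Under interval sampling, divide $[0,1]$ into $\lceil1/\tau\rceil$ intervals $[x,y]$ of length at most $\tau$. A window that meets $[x,y]$ contains $x$ or $y$, so $G(t)\le\Gamma([x,t])+\Gamma([t,y])$ on $[x,y]$. The first term is nonincreasing in $t$ and the second is nondecreasing. Hence $[x,y]$ splits into a covered initial interval, a middle interval where $G<2\varepsilon$, and a covered final interval, any of which may be empty. ∎

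### Risk of the bridged estimator

The clipping in Step 5 gives $|\hat\lambda-\lambda|\le C$ on $[0,b]$ for every sample. Step 5 also gives the deterministic bounds

$$|\hat f(x)-f(x)|\le C\Big(m^{-\beta}+m\sum_{|l-j|\le k}|\hat p_l-p_l|\Big),\qquad x\in B_j, \tag{6}$$

$$|\hat\lambda(x)-\lambda(x)|\le C\Big(|\hat f(x)-f(x)|+\int_0^1|\hat f-f|\Big),\qquad x\le b. \tag{7}$$

For (6), note that a polynomial of degree at most $k$ with zero integral over $k+1$ adjacent unit intervals has $k+1$ roots, and so vanishes. The map from such polynomials to their integrals therefore has a bounded inverse. Rescale, and apply this to the difference between the unclipped $\hat f$ and a Taylor polynomial of $f$. For (7), both denominators are at least $e^{-L}(1-b)$.

For random variables, $\|\cdot\|_p$ denotes the $L^p$ norm.

**Lemma 2.** *Apply Steps 2–5 to a fixed scheme in which $\mu_j\ge\nu/4$ for all bins in long cells. Then $\|\hat\lambda(x)-\lambda(x)\|_2\le Ch^\beta$ for all $x\le b$.*

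*Proof.* Put $D_j=\log(p_{j+1}/p_j)$ and $A_l=\sum_{j<l}D_j\in[-2L,2L]$. Fix $l$. We first show that $\|\hat A_l-A_l\|_2\le Ch^\beta$.

*Weights.* Let $\beta>1$, and consider the block of a cut $i$. It contains at least $kK$ links $j_1<j_2<\cdots$. The $K$ tuples $(j_r,j_{r+K},\dots,j_{r+(k-1)K})$, $1\le r\le K$, are disjoint, and the entries of each are at least $K=w/(k+1)$ apart. Apply Lagrange interpolation on each tuple and average over $r$. For polynomials $P$ of degree at most $k-1$ this gives

$$\|P\|_\infty^2\le Cw^{-1}\sum_jP(j)^2,$$

where the supremum is over the span of the block and the sum is over its links.

The least squares value is $\hat D_i=w^{-1}\sum_jP_i(j)\hat D_j$. Here $P_i$ is the polynomial of degree at most $k-1$ such that $w^{-1}\sum_jP_i(j)P(j)=P(i)$ for all such $P$. Taking $P=P_i$ gives $\|P_i\|_\infty^2\le CP_i(i)$, so $\|P_i\|_\infty\le C$.

Let $\omega_i(j)=P_i(j)/w$ on the block and $\omega_i(j)=0$ elsewhere. Since $P_i$ has bounded degree, $\omega_i$ has supremum and total variation at most $C/K$. For $\beta\le1$ put $\omega_i=0$. In both cases

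$$\hat A_l=\sum_{j\text{ link}}\phi_j\hat D_j,\qquad \phi_j=1\{j\text{ is a link}\}\Big(1\{j<l\}+\sum_{i\text{ cut},\ i<l}\omega_i(j)\Big).$$

The bracket has supremum and total variation at most $C$. Put $\phi_0=\phi_m=0$ and $c_j=\phi_{j-1}-\phi_j$. The indicator of the links has at most $2K$ jumps, so

$$\max_j|c_j|\le C,\qquad\sum_j|c_j|\le CK. \tag{8}$$

Also $c_j=0$ unless $B_j$ lies in a long cell.

*Bias.* We have

$$\sum_j\phi_jD_j-A_l=\sum_{i\text{ cut},\ i<l}\Big(\sum_{j\text{ link}}\omega_i(j)D_j-D_i\Big).$$

If $\beta\le1$, then $|D_i|\le Lm^{-\beta}$, and the sum is at most $LKm^{-\beta}=Lh^\beta$ in absolute value.

If $\beta>1$, let $\Phi(t)=\log\big(m\int_t^{t+1/m}f\big)$ on $[0,1-1/m]$. It is the logarithm of an average of translates of $f$, so $\|\Phi\|_\beta\le C$. Moreover $D_j=\int_{(j-1)/m}^{j/m}\Phi'$. By Taylor expansion of $\Phi'$, on a block $D_j$ is within $Cm^{-1}(w/m)^{\beta-1}$ of a polynomial in $j$ of degree at most $k-1$. The weights reproduce that polynomial, and $\sum_j|\omega_i(j)|\le C$. The bias is thus at most $CKm^{-1}(K/m)^{\beta-1}=Ch^\beta$.

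*Stochastic error.* Let $z_j=(N_j+1)/\mu_j$. By (2), $\hat D_j-D_j=\log z_{j+1}-\log z_j$ at each link. Summation by parts gives

$$\sum_{j\text{ link}}\phi_j(\hat D_j-D_j)=\sum_jc_j\log z_j.$$

Write $\log z_j=(N_j-\mu_j)/\mu_j+\zeta_j$. Since $0\le z-1-\log z\le(z-1)^2/z$ for $z>0$,

$$\|\zeta_j\|_2\le\mu_j^{-1}+\|z_j-1\|_8^2\,\|z_j^{-1}\|_4\le C/\mu_j.$$

Here $\|z_j-1\|_8\le C\mu_j^{-1/2}$ because $\mu_j\ge1/4$, and

$$Ez_j^{-4}\le24\mu_j^4\,E\big[\{(N_j+1)\cdots(N_j+4)\}^{-1}\big]\le24.$$

Each observation contributes to at most one count. Hence $\sum_jc_j(N_j-\mu_j)/\mu_j$ has variance at most $\sum_jc_j^2/\mu_j$. By (8),

$$\Big\|\sum_jc_j\log z_j\Big\|_2\le C\big(\sqrt{K/\nu}+K/\nu\big)\le Ch^\beta.$$

*Conclusion.* Clipping does not increase $|\hat A_l-A_l|$. Since $mp_l=e^{A_l}/(m^{-1}\sum_je^{A_j})$ and all exponents are bounded, $\|m(\hat p_l-p_l)\|_2\le Ch^\beta$. Now use (6), (7) and $1/m\le h$. ∎

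**Lemma 3.** *Suppose that some scheme, with parameters $h$ and $\nu$, has $\mu_j\ge4\nu$ for all bins in long cells. Then the bridged estimator satisfies $E\{\hat\lambda(x)-\lambda(x)\}^2\le Ch^{2\beta}$ for all $x\le b$.*

*Proof.* A binomial variable $N$ with mean $\mu$ satisfies $Ee^{-N}\le e^{-\mu/2}$ and $Ee^N\le e^{2\mu}$. So $P(N_j'<\nu)\le e^{-\nu}$. By (1), the given scheme is admissible except with probability at most $\nu^{1+d}e^{-\nu}\le C/\nu\le Ch^{2\beta}$. When it is admissible, the selected scheme has $\hat h\le h$ and $\hat\nu\ge h^{-2\beta}$.

Suppose that the selected scheme then violates the hypothesis of Lemma 2, and put $y=\lceil\hat\nu\rceil$. There must be a division into at most $y^{1+d}$ bins, a cell, and a bin in that cell, whose first-subsample count is at least $y$ although its mean is below $y/4$. For each integer $y$ there are at most $y^{4(1+d)}$ choices, and each has probability at most $e^{-y/2}$. The total probability is at most

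$$\sum_{y\ge h^{-2\beta}}y^{4(1+d)}e^{-y/2}\le Ch^{2\beta}.$$

The loss is bounded on these two exceptional events. Outside them, condition on the first subsample and apply Lemma 2. ∎

### Proof of the upper bounds in Theorems 1 and 2

Let $T\in\mathcal T(g)$ and $H=2H_n(g)$. The loss is bounded, so we may assume $H\le1$. Then $H$ is not feasible. Here and below, write

$$s_r=H2^{-rd},\qquad g_r=g(s_r).$$

*Choice of level.* Condition (3) holds for $R=0$. It cannot hold for all $R$, since (4) holds for large $R$. Let $R$ be the last index at which it holds. Since $2^{R+1}g_{R+1}\le2\cdot2^Rg_R$, we have $\sum_{r\le R}2^rg_r>1/18$. Also (4) fails at every index $r\le R$, that is,

$$n\,g_rs_r2^{-r}>2^rH^{-2\beta}. \tag{9}$$

Put $C_1=3000$. We claim that there are $r\le R$ and $\varepsilon\in(g_r/8,g_r/4]$ with $J(\varepsilon)\le C_12^r$. Suppose not. A sum of distinct powers of two is less than twice its largest term, so

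$$\bar J(\varepsilon)\ge\frac{C_1}2\sum_{r\le R}2^r\,1\{g_r/8<\varepsilon\le g_r/4\}.$$

Integrating and using Lemma 1 gives $9\ge C_1/288$, a contradiction.

*Construction of a scheme.* With these $r$ and $\varepsilon$, take $m=\lceil2^r/s_r\rceil\le2^{r+1}/s_r$. Use a division of $[0,1]$ that attains $J(\varepsilon)$. For each covered interval, group into one cell the bins whose interiors lie in it. Make every other bin a cell of its own.

Fewer than $J(\varepsilon)$ bins have a division point in their interior. At most $m|\{G<4\varepsilon\}|\le ms_r$ bins lie in thin intervals. So there are at most $(2C_1+2)2^r$ cells. Every long cell $Q$ has $\Gamma(Q)\ge\varepsilon$, because a window containing an open interval contains its closure.

Fix an integer $C_2\ge\max(2C_1+2,\ 192\cdot4^\beta e^L)$, and put $K=C_22^r$. Then $h=K^{1+d}/m$ satisfies

$$C_2^{1+d}H/2\le h\le C_2^{1+d}H.$$

If $h\ge1/(k+1)$, then $H\ge c$ and the bound is trivial. Otherwise $K<m$, and we split cells until there are exactly $K$. This preserves $\Gamma(Q)\ge\varepsilon$ for long cells. By (2) and (9),

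$$\mu_j\ge\frac{n\varepsilon e^{-L}}{3m}\ge\frac{e^{-L}}{48}\,2^rH^{-2\beta}.$$

Since $\beta(1+d)\ge1$, we also have $\nu=Kh^{-2\beta}\le4^\beta C_2^{-1}2^rH^{-2\beta}$. Thus $\mu_j\ge4\nu$, and Lemma 3 gives the bound $CH^{2\beta}$.

For Theorem 2, take $H=2H_n^0(g)$, $r=0$, $\varepsilon=g(H)/4$ and $C_1=3q$. Again we may assume $H\le1$. Then (9) holds by the definition of $H_n^0$, and $J(\varepsilon)\le C_1$ by Lemma 1. The rest of the argument is unchanged. ∎

### Proof of the lower bounds in Theorems 1 and 2

*Two hypotheses.* Let $t_0=(1+2b)/3$ and $\ell=(1-b)/3$. Under interval sampling, replace $\ell$ by $\min(\ell,\tau)$. Given $H\in(0,1]$, put $t_1=t_0+\ell H$.

Let $a$ be a continuous nondecreasing function, equal to $0$ on $(-\infty,t_0]$ and to $H^\beta$ on $[t_1,\infty)$, with $\|a\|_\beta\le C$. One choice is the *smooth step* $a(t)=H^\beta\psi((t-t_0)/(\ell H))$, where $\psi$ is a fixed $C^\infty$ distribution function of a law on $[0,1]$. Choose a constant $\eta>0$ with $\eta\|a\|_\beta\le\min(L,\log2)$. Given $T_0$, define

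$$f_0=1,\qquad f_1\propto e^{\eta a},\qquad T_1(du,dv)\propto e^{-\eta a(v)}\,T_0(du,dv).$$

Then $f_0,f_1\in\mathcal F$ and $G_1\ge G_0/2$. Hence $T_0$ and $T_1$ both lie in $\mathcal T(g)$ provided that

$$|\{G_0<2g(s)\}|\le s\quad\text{for all }s\in(0,1]. \tag{10}$$

For $x\le b$ the hazards satisfy

$$\lambda_0(x)-\lambda_1(x)=\frac1{1-x}-\frac1{\int_x^1e^{\eta a}}\ge\frac{\eta(1-b)}6H^\beta. \tag{11}$$

Write $P_i=P_{f_i,T_i}$. The ratio $dP_1/dP_0$ is proportional to $\exp\{\eta(a(x)-a(v))\}$, and this exponent is at most $\log2$ in absolute value. Therefore

$$\chi^2(P_1,P_0)\le\frac{C\mathcal E}{\alpha_0},\qquad \mathcal E=\iint_{[u,v]\cap[0,1]}\{a(x)-a(v)\}^2\,dx\,T_0(du,dv). \tag{12}$$

We use the standard inequality $\int\min(dP_0^n,dP_1^n)\ge\frac12\exp\{-n\chi^2(P_1,P_0)\}$ (Tsybakov, 2009, Section 2.4). For any estimator, the larger of its two risks is at least one quarter of this overlap times the squared distance between the targets. By (11), the minimax risk is thus at least $cH^{2\beta}$, both at each $x\le b$ and in MISE, as soon as $\alpha_0\ge c$ and $n\mathcal E\le C$.

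*General windows.* Take a feasible $H\ge H_n(g)/2$, with its $R$. Put $\rho=2^{-1-d}$. Generation $0$ consists of $[t_0,t_1]$. To pass from generation $r$ to generation $r+1$, replace each interval by its two end subintervals of relative length $\rho$. Call the part removed a *gap of generation $r$*. There are no gaps if $\beta\ge1$. Generation $r$ has $2^r$ intervals, of total length $\ell s_r$.

Define $T_0$ by the following masses:

- $2g_r$ on the closure of each gap of generation $r<R$;
- $2g_R$ on each interval of generation $R$;
- the remaining mass, in equal parts, on $[-1,t_0]$ and $[t_1,2]$.

By (3), each of the last two windows has mass at least $1/3\ge2g(1)$. In particular $\alpha_0\ge1/9$.

We check (10). If $g(s)\le g_R$, the set in (10) is empty. Otherwise let $r$ be the first index with $g_r<g(s)$, so that $s_r<s$. The set lies in the union of the intervals of generation $r$, and so has measure at most $\ell s_r\le s/3$.

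If $\beta\ge1$, let $a$ be the smooth step. If $\beta<1$, continue the construction through all generations, and let $a$ be $H^\beta$ times the associated Cantor function. This function is constant on each gap, and it increases by $H^\beta2^{-r}=(H\rho^r)^\beta$ across each interval of generation $r$. For $r\ge1$ those intervals are at least $(1-2\rho)\ell H\rho^{r-1}$ apart. Hence the $\beta$-Hölder seminorm of $a$ is at most $\{(1-2\rho)\ell\}^{-\beta}$.

In both cases $a$ is constant on every window except the intervals of generation $R$, where it varies by at most $CH^\beta2^{-R}$. By (4),

$$\mathcal E\le C\,g_Rs_R\,H^{2\beta}4^{-R}\le C/n.$$

This proves the lower bound in Theorem 1.

*Interval sampling.* Take $H\in[H_n^0(g)/2,1]$ with $nH^{2\beta+1}g(H)\le1$, and let $a$ be the smooth step. Give mass $2g(H)$ to the window $[t_0,t_0+\tau]$, which contains $[t_0,t_1]$. Share the remaining mass equally among the $2q$ windows

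$$[t_0-i\tau,\ t_0-(i-1)\tau],\qquad[t_1+(i-1)\tau,\ t_1+i\tau],\qquad1\le i\le q.$$

Then $G_0\ge2g(H)$ on $[t_0,t_1]$, and $G_0\ge1/(3q)\ge2g(1)$ on the rest of $[0,1]$. So (10) holds and $\alpha_0\ge c$. Only the window $[t_0,t_0+\tau]$ contributes to $\mathcal E$, which gives $\mathcal E\le2g(H)H^{2\beta+1}\le2/n$. Finally, $T_1$ is also an interval sampling distribution. ∎

*Proof of (5).* Let $\beta\ge1$, so that $d=0$. If $H$ is feasible, (3) gives $2^{-R}\ge g(H)$, and (4) gives $nH^{2\beta+1}g(H)^3\le1$. Conversely, suppose that this inequality holds, and put $H'=576^{-1/(2\beta+1)}H$. The largest $R$ satisfying (3) at $H'$ has $2^{-R}\le24g(H')$. So (4) holds at $H'$. ∎

*Proof of Remark 1.* In either construction, add $\delta Y$ to both endpoints of the window, where $Y$ is independent with a $C^\infty$ density supported on $[-1,1]$. Read $R=0$ for interval sampling. The original $G_0$ is a step function that is at least $2g_R$ on a neighbourhood of $[0,1]$. For small $\delta$, the new $G_0$ is smooth, is at least $2g_R$ on $[0,1]$, and differs from the original on a set of measure at most $s_R/2$.

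The set in (10) is therefore empty for $s\le s_R$, and has measure at most $s/3+s_R/2\le s$ for $s>s_R$. Both $\mathcal E$ and $\alpha_0$ are continuous as $\delta\to0$, so the bounds persist. Under the new $T_1$, each endpoint has a continuous density, which is $C^\infty$ when $a$ is the smooth step. The same regularity passes to $G_1(t)=P(U^*\le t)-P(V^*<t)$. The lower bounds of Theorem 4 are deduced below from those of Theorems 1 and 2. ∎

### Proof of Theorem 3

We have $2^r=(H/s_r)^{1/d}$ and $1+1/d=1/(1-\beta)$. Since $g$ is monotone, for each $H\in(0,1]$ the series $\sum_r2^rg(H2^{-rd})$ diverges if and only if (a) holds.

Assume (a), and fix $H_0\in(0,1]$. If some $H\ge H_0$ is feasible, then (3) bounds $R$ in terms of $g$ and $H_0$, and (4) in turn bounds $n$. So $H_n(g)\to0$, and Theorem 1 gives (b). Clearly (b) implies (c).

If (a) fails, then $g(0+)=0$. By dominated convergence, $\sum_{r\ge0}2^rg(H2^{-rd})\le1/6$ for some $H$. Use the general-window construction with $R=\infty$, so that the only windows are the closed gaps and the two outer windows. The limiting Cantor set has measure zero, and (10) holds as before. The Cantor function is constant on every window, so $\mathcal E=0$ and $P_0=P_1$ by (12). By (11), (c) fails. ∎

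### Proof of Theorem 4

*(i)* Put $\tilde p_j=\alpha n^{-1}\sum_i1\{X_i\in B_j\}/G(X_i)$ and $W=\sum_j\tilde p_j$. Then $E\tilde p_j=p_j$ and $EW=1$. Both $\sum_j\operatorname{Var}\tilde p_j$ and $\operatorname{Var}W$ are at most $e^LM/n$. Apply Step 5 to $\hat p_j=\tilde p_j/W$, which does not involve $\alpha$. On $\{W\ge1/2\}$,

$$m\sum_j(\hat p_j-p_j)^2\le8m\sum_j(\tilde p_j-p_j)^2+C(W-1)^2,$$

and $P(W<1/2)\le C/n$. By (6) and (7), the MISE is at most $C(m^{-2\beta}+m/n)$. Take $m=k+\lceil n^{1/(2\beta+1)}\rceil$.

*Reduction to profiles.* We have $\int_0^11/G^\uparrow=\int_0^11/G$. Thus each $T\in\mathcal T_M$ lies in $\mathcal T(g)$ for $g=\min(G^\uparrow,1/6)$. This profile satisfies

$$\int_0^1\frac1g\le M+6,\qquad\text{and hence}\qquad g(s)\ge\frac s{M+6}. \tag{13}$$

Conversely, $\mathcal T(g)\subset\mathcal T_M$ whenever $\int_0^11/g\le M$. The constants in Theorems 1 and 2 do not depend on $g$, so the profile may vary with $T$ and $n$.

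*(ii)* By (13), $H_n^0(g)\le Cn^{-1/(2\beta+2)}$. For the lower bound put $H=n^{-1/(2\beta+2)}$, and let $g=H/(6q)$ on $(0,H]$ and $g=1/(6q)$ elsewhere. Then $\int1/g\le12q$ and $H_n^0(g)\ge H$.

*(iii), $\beta\ge1$.* Argue as in (ii), using (5), $H=n^{-1/(2\beta+4)}$ and $q=1$.

*(iii), $\beta<1$, upper bound.* Put $Z_R=\sum_{r=0}^R2^{r(1-d)/2}$. Let $g$ satisfy (13), and let $H$ be feasible with index $R$. Since $1/g\ge1/g_r$ on $(s_{r+1},s_r]$, we have $\sum_rs_r/g_r\le C$. The Cauchy–Schwarz inequality and (3) give

$$HZ_R^2=\Big(\sum_{r\le R}\sqrt{2^rs_r}\Big)^2\le\sum_{r\le R}2^rg_r\ \sum_{r\le R}\frac{s_r}{g_r}\le C.$$

Conditions (4) and (13) give $nH^{2\beta+2}\le C2^{2R/\beta}$.

If $\beta>1/2$, the first bound yields $2^{R(2\beta-1)/\beta}\le C/H$. Substituting this in the second gives $H^{2\beta}\le Cn^{-(2\beta-1)/(2\beta+1)}$.

If $\beta=1/2$, the bounds read $H\le C(R+1)^{-2}$ and $nH^3\le C2^{4R}$. So either $H\le n^{-1/6}$ or $R+1\ge c\log n$. In both cases $H^{2\beta}=H\le C(\log n)^{-2}$.

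If $\beta<1/2$, it is enough that the loss is bounded.

*(iii), $\beta<1$, lower bound.* Let $R$ be the least integer with $4^{R(2\beta+1)}\ge n$, and put $H=Z_R^{-2}$. Define the profile

$$g(s)=\begin{cases}1/6,&s>H,\\ 2^{-r(1+d)/2}/(6Z_R),&s_{r+1}<s\le s_r,\ \ 0\le r<R,\\ 2^{-R(1+d)/2}/(6Z_R),&s\le s_R.\end{cases}$$

Then (3) holds with equality, and $\int1/g\le6+6HZ_R^2=12$. Since $2^Rg_R\le1$ and $H\le2^{-R(1-d)}$, the left side of (4) is at most

$$n\,(H2^{-R/\beta})^{2\beta+1}\le n\,4^{-R(2\beta+1)}\le1.$$

So $H$ is feasible, and $\mathcal R_n(\mathcal T_M)\ge cZ_R^{-4\beta}$. This is of order $4^{-R(2\beta-1)}$, $(R+1)^{-2}$ or $1$, according as $\beta$ is above, equal to or below $1/2$. These are the stated rates. ∎

### Proof of Proposition 1

Each $T_\theta$ with $1/3\le\theta\le2/3$ lies in $\mathcal T^1(g)$ for $g(s)=s^\kappa/6$. Theorem 2 gives the upper bound.

For the lower bound, use the two hypotheses above with $T_0=T_{1/2}$, the smooth step, and $H=n^{-1/(2\beta+1+\kappa)}$. We have $a(V^*)=0$ in the first cohort and $a(V^*)=H^\beta$ in the second. Hence $T_1=T_\theta$ with $\theta=(1+e^{-\eta H^\beta})^{-1}\in[1/2,2/3]$. Finally, $\alpha_0\ge1/6$ and

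$$\mathcal E\le H^{2\beta}\int_{t_0}^{t_1}G_0\le H^{2\beta+1+\kappa}=1/n.\qquad∎$$

## References

Bamio, D. and de Uña-Álvarez, J. (2026). Smoothing spline density estimation from doubly truncated data. arXiv:2601.09576.

Banach, S. (1925). Sur les lignes rectifiables et les surfaces dont l'aire est finie. *Fundamenta Mathematicae* 7, 225–236.

de Uña-Álvarez, J. and Van Keilegom, I. (2021). Efron–Petrosian integrals for doubly truncated data with covariates: an asymptotic analysis. *Bernoulli* 27, 249–273.

Efromovich, S. (2004). Density estimation for biased data. *Annals of Statistics* 32, 1137–1161.

Efron, B. and Petrosian, V. (1999). Nonparametric methods for doubly truncated data. *Journal of the American Statistical Association* 94, 824–834.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics* 14, 1–27.

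McCrary, J. (2008). Manipulation of the running variable in the regression discontinuity design: a density test. *Journal of Econometrics* 142, 698–714.

Moreira, C. and de Uña-Álvarez, J. (2012). Kernel density estimation with doubly truncated data. *Electronic Journal of Statistics* 6, 501–521.

Moreira, C., de Uña-Álvarez, J., Santos, A. C. and Barros, H. (2021). Smoothing methods to estimate the hazard rate under double truncation. arXiv:2103.14153.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Vardi, Y. (1985). Empirical distributions in selection bias models. *Annals of Statistics* 13, 178–203.

Woodroofe, M. (1985). Estimating a distribution function with truncated data. *Annals of Statistics* 13, 163–177.

Xiao, J. and Hudgens, M. G. (2019). On nonparametric maximum likelihood estimation with double truncation. *Biometrika* 106, 989–996.
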